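\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{setting}{Setting}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\BM}{\mathbb{W}}
\newcommand{\haz}{\alpha^*}
\newcommand{\est}{\hat{\alpha}}
\newcommand{\lev}{\mathfrak{a}}
\newcommand{\FL}{\mathrm{FL}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}

\begin{center}
{\LARGE\bfseries The exact error of the\\[0.2cm] fused lasso hazard estimator}\\[0.5cm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent A piecewise constant hazard can be estimated by applying the fused lasso to the increments of the Breslow estimator. For this method, Rosenbaum, Beyersmann and Vogt bounded the mean squared error and the change point error by $O_p(n^{-1+\xi})$, with $\xi>0$ arbitrary in their leading case. We determine the squared error to first order, including constants. Up to the error caused by estimating covariate effects, it is a sum of three explicit terms. The formula holds in a general counting process model, uniformly in the tuning parameter, and allows any number $o(n)$ of change points whose spacings are large compared with $1/n$. For a fixed hazard, the smallest mean squared error on the regularization path is an explicit multiple of $\log(n)/n$, and we prove that the bootstrap tuning rule proposed with the method attains it. Under weaker assumptions than the original ones, we also remove the polynomial loss from the elementwise bound and obtain the rate $1/n$ for the change points.
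\end{abstract}

\section{Introduction}

Step functions are among the most convenient models for a hazard rate, provided that their jumps can be learned from the data. Rosenbaum, Beyersmann and Vogt \cite{RBV}, henceforth RBV, do this by running the fused lasso on the increments of the Breslow estimator. Their framework covers Cox regression, competing risks and multi-state models. Their main result bounds the mean squared error, for a fixed hazard and a theoretical choice of the tuning parameter $\lambda$, by
\begin{equation}\label{eq:old}
O_p\big(c_n^2\log(n)\max\{n^{-1+4/\nu},\rho_n^2\}\big).
\end{equation}
Here $c_n\to\infty$, $\nu>4$ is a moment exponent, and $\rho_n$ measures the effect of estimated regression coefficients. They obtain the same rate for the change points. This leaves open what the true error is, and whether the bootstrap rule by which they select $\lambda$ in practice is valid.

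For hazards with one jump, the rate $1/n$ for its location is classical \cite{Yao,CCH}. Total variation penalties for counting process intensities are studied in \cite{AGG}. Most theory for the fused lasso, however, concerns regression with independent errors. Elementwise bounds are given in \cite{ZC,Cha}. Risk bounds of order $K\log(en/K)/n$ for $K$ well-separated jumps are proved in \cite{GLCS}, where the logarithm is also shown to be necessary for the constrained estimator in a small noise limit; see also \cite{LSRT}. Very recently, pointwise limit laws under i.i.d.\ errors were derived in \cite{GGC} for $\lambda\asymp n^{-1/2}$ and in \cite{OKI} for $n^{-1}\ll\lambda\ll n^{-1/2}$, in our normalization. These laws do not determine the total error. For good choices of $\lambda$, almost all of it arises in shrinking neighbourhoods of the jumps.

A separate literature studies the energy of taut strings. In a tube of fixed width around a Brownian path, the energy grows linearly in time \cite{LS}, with a constant identified in \cite{LP}. Random walks are treated in \cite{LSi}. Under a one-sided constraint the growth is logarithmic \cite{LN}. We show that both phenomena enter the error of the hazard estimator.

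Our contributions are the following.
\begin{enumerate}[label=(\roman*)]
\item We derive an asymptotically exact formula for the squared error (Theorem \ref{thm:exact}, the main result). It is uniform in $\lambda$, allows a growing number of jumps, and does not require independence. We know of no earlier formula of this scope even for i.i.d.\ Gaussian errors.
\item Under weaker conditions than those of RBV, we replace \eqref{eq:old} by $O_p(\log(n)/n+\rho_n^2)$ and sharpen their elementwise bound.
\item The change point rate improves to $O_p(1/n)$, however slowly $\rho_n$ tends to zero.
\item The bootstrap rule is asymptotically as good as the best $\lambda$ chosen with knowledge of the true hazard, if that hazard is fixed and $n\rho_n^2=o(\log n)$.
\end{enumerate}

Sections \ref{sec:model} and \ref{sec:est} describe the model and the estimator. Section \ref{sec:theory} contains the theory, and Section \ref{sec:impl} treats tuning and post-processing. The proofs are in the appendices.

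\section{Model setting}\label{sec:model}

We shift and rescale time so that the estimation window is $[0,1]$. For each $n$, let $\bar N$ be a counting process with unit jumps on a filtered probability space satisfying the usual conditions. We assume that
\[ d\bar N(t)=\bar Z(t,\beta)\haz(t)\,dt+d\bar M(t), \]
where $\bar M$ is a local martingale and $\bar Z(t)=\bar Z(t,\beta)$ is non-negative and predictable. The hazard is
\[ \haz(t)=\lev_k\quad\text{for }t\in[\tau_k,\tau_{k+1}),\qquad 0=\tau_0<\tau_1<\dots<\tau_{K+1}=1, \]
with $\haz(1)=\lev_K$, $K\ge1$, $\lev_k\ge0$ and $\lev_k\ne\lev_{k-1}$. All of these quantities may depend on $n$. If they do not, as in RBV, we call the hazard \emph{fixed}. Put $s_k=\sign(\lev_k-\lev_{k-1})$ for $1\le k\le K$, and $s_0=s_{K+1}=0$.

In the two standard examples, $\bar Z=\sum_{i=1}^nZ_i$ is a sum over i.i.d.\ subjects.

\begin{setting}\label{set:cox}
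In the Cox model with entry times $L_i$, exit times $T_i>L_i$ and covariates $W_i$ of arbitrary dimension, $Z_i(t,\beta)=\ind(L_i<t\le T_i)\exp(\beta^\top W_i)$. This includes right-censored data without covariates, as well as each cause in a competing risks model.
\end{setting}

\begin{setting}\label{set:markov}
For Markov processes $X_i$ on a fixed finite state space, $\bar N$ counts the direct transitions from a state $\ell$ to another given state, and $Z_i(t)=\ind(X_i(t-)=\ell)$.
\end{setting}

\section{Estimation strategy}\label{sec:est}

We use the estimator of RBV without modification. Let $\hat\beta$ estimate $\beta$, and let $t_j=j/n$. With the convention $1/0=0$, the scaled Breslow increments are
\[ Y_j=n\int_{(t_{j-1},t_j]}\frac{d\bar N(t)}{\bar Z(t,\hat\beta)},\qquad j=1,\dots,n. \]
We write $Y_j^\circ$ for the same quantity with $\beta$ in place of $\hat\beta$. The estimator is
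\[ \est_\lambda=\underset{f\in\R^n}{\operatorname{argmin}}\bigg\{\frac1n\sum_{j=1}^n(Y_j-f_j)^2+\lambda\sum_{j=2}^n|f_j-f_{j-1}|\bigg\}. \]
Its target is the vector with entries $\haz_j=\haz(t_j)$, which we also denote by $\haz$.

The jump indices are $n_k=\lceil n\tau_k\rceil$ for $1\le k\le K$. With $n_0=1$ and $n_{K+1}=n+1$, the segments are $I_k=\{n_k,\dots,n_{k+1}-1\}$, and we assume that they are non-empty. Let $r_k=|I_k|$ and $r_{\min}=\min_kr_k$, and define $k(j)$ by $j\in I_{k(j)}$. The distance of $j$ to the nearest jump is $d_j=\frac12+\min_{1\le k\le K}|j-n_k+\frac12|$. Unlike in RBV, the ends of the window do not count as jumps here.

\section{Theoretical results}\label{sec:theory}

\subsection{Assumptions}

Our error bounds need two conditions.
\begin{enumerate}[label=(A\arabic*),leftmargin=1.1cm]
\item\label{A1} $\|\haz\|_\infty$ is bounded, and $\lim_{c\downarrow0}\limsup_n\pr(\inf_{0<t\le1}\bar Z(t)<cn)=0$.
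\item\label{A2} $\varrho:=\max_j|Y_j-Y_j^\circ|/(1+Y_j^\circ)=O_p(\rho_n)$ for a sequence $\rho_n\to0$.
\end{enumerate}
Both follow from the assumptions of RBV. For exact constants, the noise level must stabilize and the jumps must be visible.
\begin{enumerate}[label=(A\arabic*),leftmargin=1.1cm,start=3]
\item\label{A3} $\sup_{0<t\le1}|\bar Z(t)/n-z(t)|=o_p(1)$, where the deterministic functions $z=z_n$ are uniformly equicontinuous and take values in a fixed compact subset of $(0,\infty)$.
\item\label{A4} $r_{\min}\to\infty$, and the jump sizes $|\lev_k-\lev_{k-1}|$ and the non-zero levels $\lev_k$ are bounded away from zero.
\end{enumerate}
Every fixed hazard satisfies \ref{A4}. Under \ref{A3} we put $\sigma^2(t)=\haz(t)/z(t)$.

\subsection{General results}

We begin with the elementwise error. Given a deterministic integer $\Delta=\Delta_n\ge1$, let $h(m)=\log(K+2)+\log\log(3m/\Delta)$ for $m\ge\Delta$. The choice $\Delta=1$ covers all indices.

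\begin{theorem}\label{thm:elem}
Assume \ref{A1} and \ref{A2}. For every $\varepsilon>0$ there is a constant $C$, independent of $\Delta$, such that for large $n$, with probability at least $1-\varepsilon$,
\[ |\est_{\lambda,j}-\haz_j|\le C\bigg\{\sqrt{\frac{h(d_j)}{d_j}}+\frac{h(d_j)}{d_j}+\frac{\log(e+1/(n\lambda^2))}{n\lambda}+\frac{n\lambda}{r_{k(j)}}+\rho_n\bigg\} \]
simultaneously for all $j$ with $d_j\ge\Delta$ and all $\lambda\ge(\log n)^2/n$.
\end{theorem}

For a fixed hazard and $\lambda\asymp n^{-1/2}$, the bound is of order $\sqrt{\log\log(3d_j)/d_j}+\rho_n$. The bound in Theorem 4.1 of RBV is at least $\kappa_n/\sqrt{d_j}$, where $\kappa_n=c_n\max\{n^{2/\nu},\sqrt n\rho_n\}$.

The next bound places no restriction on the number, spacing or size of the jumps.

\begin{theorem}\label{thm:rate}
Under \ref{A1} and \ref{A2}, uniformly in $\lambda>0$,
\[ \|\est_\lambda-\haz\|_2^2=O_p(1)\bigg\{\frac1{n\lambda^2}+\sum_{k=0}^K\log(er_k)+n^2\lambda^2\sum_{k=0}^K\frac{(s_{k+1}-s_k)^2}{r_k}+n\rho_n^2\bigg\}. \]
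In particular, $n^{-1}\|\est_\lambda-\haz\|_2^2=O_p(\log(n)/n+\rho_n^2)$ for a fixed hazard and $\lambda\asymp n^{-1/2}$.
\end{theorem}

Our main result identifies the constants in the first three terms. Define
\begin{align*}
R_n(\lambda)={}&\frac{\pi^2}{6n\lambda^2}\int_0^1\sigma^4(t)\,dt+\frac12\sum_{k=1}^K\big\{\sigma^2(\tau_k-)\log r_{k-1}+\sigma^2(\tau_k)\log r_k\big\}\\
&+\frac{n^2\lambda^2}4\sum_{k=0}^K\frac{(s_{k+1}-s_k)^2}{r_k}.
\end{align*}

\begin{theorem}\label{thm:exact}
Assume \ref{A1}--\ref{A4}, and let $b_n\to\infty$ arbitrarily slowly. Then, uniformly over $b_n\le n\lambda\le r_{\min}/b_n$,
\[ \|\est_\lambda-\haz\|_2=(1+o_p(1))\sqrt{R_n(\lambda)}+O_p(\sqrt n\rho_n). \]
In particular, if $n\rho_n^2=o(K\log r_{\min})$, then $\|\est_\lambda-\haz\|_2^2/R_n(\lambda)\to1$ in probability, uniformly over this range.
\end{theorem}

The three terms of $R_n$ come from noise fitted inside the segments, noise fitted next to the jumps, and shrinkage. We note some consequences.
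\begin{enumerate}[label=(\alph*)]
\item For a fixed hazard, $R_n(\lambda)\sim\mathsf A/(n\lambda^2)+\mathsf V\log n+\mathsf Bn\lambda^2$, where
\begin{equation}\label{eq:AVB}
\mathsf A=\frac{\pi^2}6\int_0^1\sigma^4,\qquad \mathsf V=\sum_{k=1}^K\frac{\lev_{k-1}+\lev_k}{2z(\tau_k)},\qquad \mathsf B=\sum_{k=0}^K\frac{(s_{k+1}-s_k)^2}{4(\tau_{k+1}-\tau_k)}.
\end{equation}
This is asymptotically minimal exactly when $1/\log n\ll n\lambda^2\ll\log n$.
\item The choice $\lambda=\kappa_n/\sqrt n$ behind \eqref{eq:old} has squared error $(\mathsf B+o_p(1))\kappa_n^2$. For that choice the polynomial loss is real, and it is caused by shrinkage.
\item For $K=o(n)$ equally spaced jumps and $\lambda\asymp(nK)^{-1/2}$, we get $R_n(\lambda)\sim\mathsf V\log(n/K)$, with $\mathsf V\asymp K$ as in \eqref{eq:AVB}.
\item The proof uses the counting process only to show that the noise is a martingale difference sequence with exponential moments and stable conditional variances. The formula thus also holds in regression with i.i.d.\ centred sub-exponential errors of variance $\sigma^2>0$.
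\end{enumerate}

We now consider the change points. Let $\hat{\mathcal S}_\lambda=\{t_j:\est_{\lambda,j}\ne\est_{\lambda,j-1}\}$ and $\mathcal S^*=\{\tau_1,\dots,\tau_K\}$, and put $d(\hat{\mathcal S}_\lambda\mid\mathcal S^*)=\max_{1\le k\le K}\min_{t\in\hat{\mathcal S}_\lambda}|t-\tau_k|$. For a possibly random $\lambda$, we write $\lambda\asymp_pn^{-1/2}$ if $\sqrt n\lambda$ and its reciprocal are $O_p(1)$.

\begin{theorem}\label{thm:cp}
Assume \ref{A1}, \ref{A2} and \ref{A4}, and let $b_n\to\infty$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item Uniformly over $(\log n)^2\le n\lambda\le r_{\min}/b_n$, we have $d(\hat{\mathcal S}_\lambda\mid\mathcal S^*)=O_p(\log(K+2)/n)$.
\item Let the hazard be fixed, $\lambda\asymp_pn^{-1/2}$ and $1\le\Delta_n\le n$. Then
\[ \max_{j:\,d_j\ge\Delta_n}|\est_{\lambda,j}-\haz_j|=O_p(\Delta_n^{-1/2}+\rho_n). \]
The same bound holds for the largest jump of $\est_\lambda$ at distance at least $(\Delta_n+2)/n$ from $\mathcal S^*$.
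\end{enumerate}
\end{theorem}

For a fixed hazard, the rate in (a) is the mesh of the grid and does not involve $\rho_n$. Parts (a) and (b) sharpen Theorems 4.3 and 4.4 of RBV, respectively.

\subsection{Results for Settings \ref{set:cox} and \ref{set:markov}}

\begin{prop}\label{prop:settings}
Conditions \textnormal{(C1)--(C7)} of RBV imply \ref{A1} and \ref{A2} with the same $\rho_n$. Moreover, the following holds for a bounded hazard.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item In Setting \ref{set:cox}, let $\|W_i\|_\infty$ and $\|\beta\|_1$ be bounded, $\pr(L_i\le0,T_i\ge1)\ge c>0$, and $\|\hat\beta-\beta\|_1=O_p(\rho_n)$ with $\rho_n\to0$. Then \ref{A1} and \ref{A2} hold. So does \ref{A3} if the distribution functions of $L_i$ and $T_i$, restricted to $[0,1]$, are equicontinuous in $n$.
\item In Setting \ref{set:markov}, let all transition hazards be bounded and $\pr(X_i(t-)=\ell\text{ for all }0<t\le1)\ge c>0$. Then \ref{A1}--\ref{A3} hold with $\rho_n=0$.
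\end{enumerate}
\end{prop}

The exact formula therefore applies whenever there are no covariates or $\|\hat\beta-\beta\|_1=O_p(n^{-1/2})$. In the high-dimensional case of RBV, where $\|\hat\beta-\beta\|_1=O_p(\sqrt{\log(n)/n})$, we obtain the rate $\log(n)/n$ for a fixed hazard but do not identify its constant. Since \ref{A2} is a relative bound, we need no control of the largest number of events in a grid cell. That maximum diverges, although RBV treat it as $O_p(1)$ when verifying (C7).

\section{Implementation}\label{sec:impl}

The tuning rule of RBV starts from the residuals $\hat u=Y-\est_{\lambda_0}$ of a pilot fit. We allow any data-dependent $\lambda_0$ for which this fit has at most $K_{\max}$ jumps, with $K_{\max}$ fixed. Using independent standard normal multipliers $\epsilon_i$, one draws $L^*\ge1$ copies of
\[ U^*=\frac2n\max_{1\le j<n}\bigg|\sum_{i\le j}\hat u_i\epsilon_i-\frac jn\sum_{i\le n}\hat u_i\epsilon_i\bigg|. \]
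The selected value $\hat\lambda$ is the $\lceil q^*L^*\rceil$-th smallest copy, for a fixed $q^*\in(0,1)$.

\begin{theorem}\label{thm:boot}
Let the hazard be fixed and assume \ref{A1}--\ref{A3}. Then $\hat\lambda\asymp_pn^{-1/2}$, so that
\[ n^{-1}\|\est_{\hat\lambda}-\haz\|_2^2=O_p(\log(n)/n+\rho_n^2),\qquad d(\hat{\mathcal S}_{\hat\lambda}\mid\mathcal S^*)=O_p(1/n). \]
If in addition $n\rho_n^2=o(\log n)$, then both $\|\est_{\hat\lambda}-\haz\|_2^2$ and $\inf_{\lambda>0}\|\est_\lambda-\haz\|_2^2$ equal $(\mathsf V+o_p(1))\log n$.
\end{theorem}

The pilot fit need not be consistent, and $K_{\max}$ may be smaller than $K$.

No choice of $\lambda$ removes the logarithm, but post-processing does. The screening step below follows the idea of the filter in \cite{LSRT}. Write $\est=\est_\lambda$ and $b=\lceil\sqrt n\rceil$.
\begin{enumerate}[label=Step \arabic*.,leftmargin=1.6cm]
\item Flag each $j\in(b,n-b]$ with $|\est_{j+b}-\est_{j-b}|>1/\log n$. Split the flagged indices into groups at all gaps longer than $4b$.
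\item For a group with first index $j'$ and last index $j''$, place a jump at the first $j>j'-b$ with $|\est_j-\est_{j''+b}|\le|\est_j-\est_{j'-b}|$.
\item On each resulting segment, let $\tilde\alpha$ equal the value of $\est$ at a middle index.
\end{enumerate}

\begin{prop}\label{prop:refit}
Let the hazard be fixed, assume \ref{A1} and \ref{A2} with $\rho_n\log n\to0$, and let $\lambda\asymp_pn^{-1/2}$. With probability tending to one, $\tilde\alpha$ has exactly $K$ jumps. Its $k$-th jump index is $n_k+O_p(1)$, and $n^{-1}\|\tilde\alpha-\haz\|_2^2=O_p(1/n+\rho_n^2)$.
\end{prop}

\newpage
\begin{center}{\LARGE\bfseries Technical Appendices}\end{center}
\appendix

\section{Proof of main results}

Positive constants $c,C$ may change from line to line and never depend on $n$, $k$ or $\lambda$. For a vector $x$ and an interval $J$ of indices, put $x(J)=\sum_{j\in J}x_j$ and $M_x(J)=\max_{J'\subseteq J}|x(J')|$, the maximum being over intervals. The dyadic blocks of level $i$ in $\{1,\dots,r\}$ are its non-empty intersections with the intervals $((l-1)2^i,l2^i]$. Here $0\le i\le\lceil\log_2r\rceil$, so there are at most $3r/2^i$ such blocks.

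Put $\gamma=n\lambda/2$, and let $\FL_\gamma(y)$ minimize $\frac12\|y-f\|_2^2+\gamma\sum_j|f_{j+1}-f_j|$. Thus $\est_\lambda=\FL_\gamma(Y)$. Being a proximal map, $\FL_\gamma$ is non-expansive in $\ell_2$. The optimality conditions state that $f=\FL_\gamma(y)$ if and only if there are \emph{offsets} $w_0,\dots,w_n$ with $w_0=w_n=0$ and
\begin{equation}\label{eq:kkt}
f_j=y_j+w_j-w_{j-1},\qquad|w_j|\le\gamma,\qquad w_j=\gamma\sign(f_{j+1}-f_j)\ \text{ if }f_{j+1}\ne f_j.
\end{equation}

We use two lemmas, which are proved in Appendix B. The first is a variant of results in \cite{ZC,Cha}.

\begin{lemma}\label{lem:det}
\textnormal{(a)} If $y\le y'$ coordinatewise, then $\FL_\gamma(y)\le\FL_\gamma(y')$.

\textnormal{(b)} Let $v,x\in\R^r$ and $w_0,\dots,w_r$ satisfy \eqref{eq:kkt} with $(v,x)$ in place of $(f,y)$, where $w_0$ and $w_r$ need not vanish. Let $\delta_j$ be the minimum of $r$, of $j$ if $w_0\ne0$, and of $r+1-j$ if $w_r\ne0$. Then $|v_j|\le P_j+Q_j(\gamma)+|w_r-w_0|/r$, where
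\[ P_j=\max_{\substack{J\ni j,\ |J|\ge\delta_j\\ J\cap\{1,r\}\ne\emptyset}}\frac{|x(J)|}{|J|},\qquad Q_j(\gamma)=\max_{J\ni j}\frac{(|x(J)|-\gamma)_+}{|J|}. \]
\end{lemma}

Call a random vector $x$ \emph{regular} if it is adapted to a filtration $(\mathcal G_j)$ and
\[ \ex[e^{\mu x_j}\mid\mathcal G_{j-1}]\le e^{C_0\mu^2}\quad\text{for }|\mu|\le c_0, \]
with constants $c_0,C_0>0$ independent of $n$. Its entries are then martingale differences with bounded conditional moments of every order. The maximal inequality for the exponential supermartingale, with $|\mu|=\min\{c_0,\sqrt{y/|J|}\}$, gives
\begin{equation}\label{eq:bern}
\pr\big(M_x(J)>C(\sqrt{|J|y}+y)\big)\le2e^{-y},\qquad y>0.
\end{equation}

\begin{lemma}\label{lem:noise}
Assume \ref{A1} and \ref{A2}. Then $\|Y-Y^\circ\|_2=O_p(\sqrt n\rho_n)$, and the following holds.

\textnormal{(a)} For each $\varepsilon>0$ there is a regular $x$ such that, for large $n$ and with probability at least $1-\varepsilon$, the vector $Y^\circ-\haz-x$ vanishes outside $\{n_1,\dots,n_K\}$ and has entries bounded by $\|\haz\|_\infty$.

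\textnormal{(b)} Under \ref{A3}, there is a regular $x$ on an extended probability space such that $\|Y^\circ-\haz-x\|_2=O_p(\sqrt K)$, $x_j=0$ whenever $\haz_j=0$, and $\max_j|\ex[x_j^2\mid\mathcal G_{j-1}]-\sigma^2(t_j)|\le\varepsilon_n$ for a deterministic sequence $\varepsilon_n\to0$.
\end{lemma}

\subsection*{Proof of Theorem \ref{thm:elem}}

Take $x$ from Lemma \ref{lem:noise}(a), and put $u=Y^\circ-\haz$. On the event of that lemma, $|u(J)|\le|x(J)|+C$ for every interval $J$ contained in a segment.

Apply \eqref{eq:bern} with $y=y_0+2\log(2n/2^i)$ to all dyadic blocks of each level $i$ in $\{1,\dots,n\}$. Apply it also with $y=y_0+2h(2^i\Delta)$, $i\ge0$, to the first and the last $\min\{2^i\Delta,r_k\}$ indices of each segment. The exceptional probabilities sum to at most
\[ Ce^{-y_0}\bigg\{\sum_{2^i\le2n}\frac{2^i}n+\frac{K+1}{(K+2)^2}\sum_{i\ge0}\frac1{\log^2(3\cdot2^i)}\bigg\}\le Ce^{-y_0}. \]
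Fix a large $y_0$. An interval of length at most $2^i$ meets at most two blocks of level $i$. Also, $h(m)/m$ is decreasing, since $mh'(m)<1<h(m)$. Outside the exceptional event, every interval $J$ of length $m$ inside a segment therefore satisfies
\begin{equation}\label{eq:all}
|u(J)|\le C_1\big(\sqrt{m\ell_m}+\ell_m\big),\qquad\ell_m=\log(en/m).
\end{equation}
If $J$ contains an end of its segment and $m\ge\Delta$, then also $|u(J)|\le C(\sqrt{mh(m)}+h(m))$.

Apply Lemma \ref{lem:det}(b) to the restrictions of $\FL_\gamma(Y^\circ)-\haz$ and $u$ to $I_{k(j)}$. We have $\delta_j\ge d_j$, because the offsets vanish at the ends of the window. So $P_j$ is bounded by the first two terms in the theorem.

Now let $\gamma\ge(\log n)^2/3$, so that $C_1\ell_m\le\gamma/2$ for large $n$. If $|u(J)|>\gamma$, then \eqref{eq:all} gives $m\ell_m\ge c\gamma^2$. Since $\ell_m\le2\sqrt{n/m}$, this implies $\sqrt{n/m}\le Cn/\gamma^2$ and hence $\ell_m\le C\log(e+n/\gamma^2)$. Consequently,
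\[ \frac{|u(J)|-\gamma}m\le\frac{C_1\sqrt{m\ell_m}-\gamma/2}m\le\frac{C_1^2\ell_m}{2\gamma}\le\frac{C\log(e+n/\gamma^2)}\gamma. \]
This bounds $Q_j(\gamma)$. The offset term is at most $2\gamma/r_{k(j)}$. We have thus proved the claim for $\FL_\gamma(Y^\circ)$, without the term $\rho_n$, for all $\gamma\ge(\log n)^2/3$.

Finally, $(1-\varrho)(1+Y^\circ)\le1+Y\le(1+\varrho)(1+Y^\circ)$. The map $\FL_\gamma$ commutes with the addition of constants, and $\FL_\gamma(ay)=a\FL_{\gamma/a}(y)$ for $a>0$. On the event $\varrho\le1/2$, Lemma \ref{lem:det}(a) gives
\[ (1-\varrho)\big(1+\FL_{\gamma/(1-\varrho)}(Y^\circ)\big)\le1+\est_\lambda\le(1+\varrho)\big(1+\FL_{\gamma/(1+\varrho)}(Y^\circ)\big). \]
Both penalty levels lie in $[2\gamma/3,2\gamma]$. The uniform bound just proved and \ref{A2} complete the proof.\qed

\subsection*{Proof of Theorem \ref{thm:rate}}

Given $x\in\R^r$ and $\gamma>0$, call $v$ \emph{admissible} if $v_j=x_j+w_j-w_{j-1}$ for offsets $w_0,\dots,w_r\in[-\gamma,\gamma]$. For $p,q\in\{-1,0,1\}$, define
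\[ D_\gamma(x)=\min\{\|v\|_2:\ v\text{ admissible with }w_0=p\gamma,\ w_r=q\gamma\}. \]
The derivative of $\|v\|_2^2$ in $w_j$ is $2(v_j-v_{j+1})$, so the minimizer satisfies \eqref{eq:kkt}. The function $D_\gamma$ is $1$-Lipschitz in $\ell_2$. Adding offsets, and interpolating them linearly, shows that
\begin{equation}\label{eq:sub}
D_{\gamma+\gamma'}(x+x')\le D_\gamma(x)+D_{\gamma'}(x'),\qquad D_\gamma(0)=\gamma|q-p|/\sqrt r.
\end{equation}
The following bounds are proved in Appendix B.

\begin{prop}\label{prop:apriori}
For regular $x\in\R^r$, there is a random variable $\Xi\ge0$ with $\ex\Xi^2\le C$ such that, for all $\gamma>0$, the minimizer $v$ satisfies
\begin{align*}
\|v\|_2^2&\le\Xi\{1+(|p|+|q|)\log r+r/\gamma^2\}+3\gamma^2(q-p)^2/r,\\
\|v\|_4^4&\le\Xi^2\{1+r/\gamma^4\}+27\gamma^4(q-p)^4/r^3.
\end{align*}
\end{prop}

Take $x$ from Lemma \ref{lem:noise}(a). Solve the above problem on each $I_k$ with $(p,q)=(s_k,s_{k+1})$, and concatenate the minimizers to a vector $v\in\R^n$. The concatenated offsets satisfy \eqref{eq:kkt} with $f=\haz$ and $y=\haz+x-v$. Hence $\FL_\gamma(\haz+x-v)=\haz$, and non-expansiveness gives
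\[ \|\FL_\gamma(\haz+x)-\haz\|_2\le\|v\|_2. \]
This is the subdifferential bound of \cite{OH}, which is also used in \cite{GLCS}. Now sum the first bound of Proposition \ref{prop:apriori} over $k$. By Markov's inequality, $\sum_k\Xi_kr_k=O_p(n)$ and $\sum_k\Xi_k\log(er_k)=O_p(\sum_k\log(er_k))$. On the event of Lemma \ref{lem:noise}(a), replacing $\haz+x$ by $Y$ changes every fit by at most $C\sqrt K+O_p(\sqrt n\rho_n)$ in $\ell_2$. As $\varepsilon$ was arbitrary, the theorem follows.\qed

\subsection*{Proof of Theorem \ref{thm:exact}}

The central step is an exact result for a single segment, proved in Appendix B.

\begin{prop}\label{prop:seg}
Let $r=r_n\to\infty$ and $(p,q)\ne(0,0)$, and let $x\in\R^r$ be regular. Suppose that there are deterministic $\sigma_j\in[c,C]$ with
\[ \max_j\big|\ex[x_j^2\mid\mathcal G_{j-1}]-\sigma_j^2\big|\le\varepsilon_n\to0,\qquad|\sigma_i-\sigma_j|\le\omega(|i-j|/r), \]
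where $\omega$ is a fixed non-decreasing function with $\omega(0+)=0$. Put
\[ R(\gamma)=\frac{\pi^2}{24\gamma^2}\sum_{j=1}^r\sigma_j^4+\frac{|p|\sigma_1^2+|q|\sigma_r^2}2\log r+\frac{\gamma^2(q-p)^2}r. \]
Then $\ex\sup_{\gamma_0\le\gamma\le r}|D_\gamma(x)^2/R(\gamma)-1|\to0$ for every deterministic sequence $\gamma_0\to\infty$.
\end{prop}

Take $x$ from Lemma \ref{lem:noise}(b), and form $v$ as in the previous proof. Let $v^{(k)}$ be its restriction to $I_k$, and let $R^{(k)}$ be the function $R$ of that segment, with $\sigma_j=\sigma(t_j)$. All suprema below are over $b_n\le2\gamma\le r_{\min}/b_n$. By \ref{A3} and \ref{A4}, $\sum_kR^{(k)}(\gamma)=(1+o(1))R_n(\lambda)$ uniformly.

\emph{Step 1: summing over the segments.} If $\lev_k>0$, put
\[ E_k=\sup_\gamma\frac{\big|\|v^{(k)}\|_2^2-R^{(k)}(\gamma)\big|+\|v^{(k)}\|_4^4}{R^{(k)}(\gamma)}. \]
By Proposition \ref{prop:apriori}, $\|v^{(k)}\|_4^4/R^{(k)}\le C\Xi_k^2(1/\log r_k+b_n^{-2})+Cb_n^{-2}$. Proposition \ref{prop:seg} applies along every sequence $k=k_n$ of such segments. Hence $\ex E_k\to0$ uniformly in $k$.

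If $\lev_k=0$, then $x$ vanishes on $I_k$ and $v^{(k)}$ is constant. Thus $\|v^{(k)}\|_2^2=R^{(k)}$ and $\|v^{(k)}\|_4^4\le b_n^{-2}R^{(k)}$. In this case we put $E_k=b_n^{-2}$.

Write $R^{(k)}(\gamma)=c_{k1}\gamma^{-2}+c_{k2}+c_{k3}\gamma^2$, with deterministic $c_{kl}\ge0$. Then
\[ \sup_\gamma\frac{\sum_kE_kR^{(k)}(\gamma)}{\sum_kR^{(k)}(\gamma)}\le\sum_{l=1}^3\frac{\sum_kE_kc_{kl}}{\sum_kc_{kl}}, \]
and the right-hand side has expectation at most $3\max_k\ex E_k\to0$. Uniformly in $\gamma$, we obtain
\begin{equation}\label{eq:v}
\|v\|_2^2=(1+o_p(1))R_n(\lambda),\qquad\|v\|_4^4=o_p(R_n(\lambda)).
\end{equation}

\emph{Step 2: comparing $v$ with the actual error.} Let $2c_*>0$ be a lower bound on the jump sizes, and let $\bar v$ be $v$ with its entries clipped to $[-c_*,c_*]$. Inside a segment, each non-zero difference of $\haz+\bar v$ has the sign of the corresponding difference of $v$. At the $k$-th jump, the difference is zero or has sign $s_k$. The offsets of $v$ therefore satisfy \eqref{eq:kkt} with $f=\haz+\bar v$ and $y=\haz+x-v+\bar v$. By non-expansiveness and \eqref{eq:v},
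\[ \|\FL_\gamma(\haz+x)-\haz-v\|_2\le2\|v-\bar v\|_2\le2c_*^{-1}\|v\|_4^2=o_p\big(\sqrt{R_n(\lambda)}\big). \]

\emph{Step 3: returning to the data.} Replacing $\haz+x$ by $Y$ changes the fit by $O_p(\sqrt K+\sqrt n\rho_n)$ in $\ell_2$, uniformly in $\gamma$. Every jump has a non-zero level on at least one side, so $R_n(\lambda)\ge cK\log r_{\min}$. The term $\sqrt K$ is thus negligible, and both assertions follow.\qed

\subsection*{Proof of Theorem \ref{thm:cp}}

(a) Apply Theorem \ref{thm:elem} with $\Delta=\lceil A\log(K+2)\rceil$, where $A\ge1$ is a constant. If the range of $\lambda$ is non-empty, then $r_{\min}>2\Delta$ for large $n$. With probability at least $1-\varepsilon$, the errors at all indices $n_k-\Delta$ and $n_k+\Delta-1$ are at most $CA^{-1/2}+o(1)$, uniformly in $\lambda$. For large $A$, this is less than half the smallest jump size. The two fitted values then differ, so the fit has a jump between these indices.

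(b) Use Theorem \ref{thm:elem} with $\Delta=\lceil\Delta_n\rceil$. We have $h(d_j)/d_j\le h(\Delta)/\Delta\le C/\Delta$, and the third and fourth terms of the bound are $O_p(n^{-1/2})$. If $t_j$ has distance at least $(\Delta_n+2)/n$ from $\mathcal S^*$, then $j-1$ and $j$ lie in the same segment and $d_{j-1},d_j\ge\Delta_n$. The triangle inequality gives the last claim.\qed

\subsection*{Proof of Proposition \ref{prop:settings}}

Conditions (C5) and (C6) of RBV say that $\bar Z$ has no zero in the window with probability tending to one, and that $\ex\sup_t(1/\bar Z(t))^\nu\le Cn^{-\nu}$. Hence $\pr(\inf\bar Z<cn)\le o(1)+Cc^\nu$, which gives \ref{A1}. Their (C7) says that $\max_j|Y_j-Y_j^\circ|=O_p(\rho_n)$, which gives \ref{A2}.

In both settings, $\inf_t\bar Z(t)$ is at least a constant times a binomial variable with $n$ trials and success probability bounded below. So \ref{A1} holds. In Setting \ref{set:markov}, $Y=Y^\circ$. In Setting \ref{set:cox}, put $\zeta=\max_i|(\hat\beta-\beta)^\top W_i|=O_p(\rho_n)$. Then $e^{-\zeta}Y_j^\circ\le Y_j\le e^\zeta Y_j^\circ$, so $\varrho\le e^\zeta-1$.

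For \ref{A3}, take $z=\ex Z_i$. On $(0,1]$, $Z_i$ is a difference of two non-decreasing processes with bounded second moments and equicontinuous means. In Setting \ref{set:cox} these are $e^{\beta^\top W_i}\ind(L_i<t)$ and $e^{\beta^\top W_i}\ind(T_i<t)$. In Setting \ref{set:markov} they are $\ind(X_i(0)=\ell)$ plus the number of entries into $\ell$ during $(0,t)$, and the number of exits during $(0,t)$. Chebyshev's inequality on a finite grid, together with monotonicity, gives uniform convergence of their averages.\qed

\subsection*{Proof of Theorem \ref{thm:boot}}

Take $x$ from Lemma \ref{lem:noise}(b), and note that $\int\sigma^2\ge c$. Comparing the pilot objective with its value at zero gives $\|\hat u\|_2\le\|Y\|_2=O_p(\sqrt n)$. The vector $f=\est_{\lambda_0}-\haz$ has at most $K_{\max}+K$ jumps, so
\[ 4\|x-f\|_2^2\ge\sum_{j<n}(x_{j+1}-x_j)^2-4(K_{\max}+K)\max_jx_j^2=2n\int\sigma^2+o_p(n). \]
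The last step uses Chebyshev's inequality for martingales and \eqref{eq:bern}. Since $\|\hat u-(x-f)\|_2=o_p(\sqrt n)$, we have $\|\hat u\|_2/n\asymp_pn^{-1/2}$.

Condition on the data. Doob's inequality gives $\pr(U^*\ge t\|\hat u\|_2/n)\le C/t$. The term $j=\lfloor n/2\rfloor$ in $U^*$ is the absolute value of a centred Gaussian variable with standard deviation at least $2\|\hat u\|_2/(3n)$. Hence $\pr(U^*\le t\|\hat u\|_2/n)\le Ct$. By Markov's inequality for the number of copies on either side of $y$,
\[ \pr(\hat\lambda\ge y)\le\frac{\pr(U^*\ge y)}{1-q^*},\qquad\pr(\hat\lambda\le y)\le\frac{\pr(U^*\le y)}{q^*}. \]
Thus $\hat\lambda\asymp_pn^{-1/2}$. All claims about $\est_{\hat\lambda}$ now follow, because Theorems \ref{thm:rate}--\ref{thm:cp} are uniform in $\lambda$.

It remains to bound the infimum from below. Theorem \ref{thm:exact} covers $n^{1/5}\le\gamma\le n^{3/4}$. For the other $\gamma$, it suffices to show that $e=\FL_\gamma(\haz+x)-\haz$ satisfies $\|e\|_2\ge cn^{1/4}$, simultaneously and with probability tending to one.

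Let $\gamma<n^{1/5}$, and take $b=\lfloor\sqrt n\rfloor$ consecutive blocks $B$ of length $b$. By \eqref{eq:kkt}, $|e(B)-x(B)|\le2\gamma$. Therefore $\|e\|_2\ge(\sum_Bx(B)^2/b)^{1/2}-2\gamma$. The sum equals $b\int\sigma^2+o_p(b)$ by Chebyshev's inequality for martingales, since its terms have bounded second moments.

Let $\gamma>n^{3/4}$. If the fit is constant, then $\|e\|_2\ge c\sqrt n$. Otherwise $|w_j|=\gamma$ for some $j$, and $\sqrt n\|e\|_2\ge\gamma-M_x([1,n])\ge n^{3/4}-O_p(\sqrt n)$.\qed

\subsection*{Proof of Proposition \ref{prop:refit}}

By Theorem \ref{thm:cp}(b), the error is $o_p(1/\log n)$ uniformly over $d_j\ge b$. With probability tending to one, every $n_k$ is therefore flagged and no $j$ with $d_j\ge2b$ is. There are then exactly $K$ groups. The $k$-th has $j'\le n_k\le j''$, so $\est_{j'-b}=\lev_{k-1}+o_p(1)$ and $\est_{j''+b}=\lev_k+o_p(1)$.

By Theorem \ref{thm:elem} with a large constant $\Delta$, all errors at indices with $d_j\ge\Delta$ are below a quarter of the smallest jump, with probability at least $1-\varepsilon$. Step 2 then places the $k$-th jump within $\Delta$ of $n_k$. Theorem \ref{thm:cp}(b) with $\Delta_n\asymp n$ shows that the levels in Step 3 have error $O_p(n^{-1/2}+\rho_n)$. The $O_p(1)$ misassigned indices add $O_p(1)$ to the squared error.\qed

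\section{Proof of auxiliary results}

\subsection*{Proof of Lemma \ref{lem:det}}

(a) Let $f,f'$ be the two fits, with offsets $w,w'$. Suppose that $J=[a,b]$ is a maximal interval on which $f>f'$. If $b<n$, then $f_{b+1}-f_b<f'_{b+1}-f'_b$, so $w_b\le w'_b$. This also holds if $b=n$. Likewise $w_{a-1}\ge w'_{a-1}$. Summing \eqref{eq:kkt} over $J$ gives $(f-f')(J)\le0$, a contradiction.

(b) We use the level set argument of \cite{Cha}. Let $J=[a,b]$ be the maximal interval containing $j$ on which $v\ge v_j$. Then
\[ |J|v_j\le x(J)+w_b-w_{a-1}, \]
where $w_{a-1}=\gamma$ if $a>1$, and $w_b=-\gamma$ if $b<r$. If $J=[1,r]$, this gives $v_j\le P_j+|w_r-w_0|/r$. Otherwise $w_b-w_{a-1}\le0$. If $J$ then reaches an end with non-zero offset, we have $|J|\ge\delta_j$ and $v_j\le P_j$. In the remaining cases $w_b-w_{a-1}\le-\gamma$, so $v_j\le Q_j(\gamma)$. The bound on $-v_j$ is symmetric.\qed

\subsection*{Proof of Lemma \ref{lem:noise}}

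All integrals are over $(t_{j-1},t_j]$.

(a) Choose $c$ according to \ref{A1}. Put $H=\ind(\bar Z\ge cn)\,n/\bar Z\le1/c$ and $x_j=\int H\,d\bar M$. The process
\[ \exp\Big\{\mu\int_0^tH\,d\bar M-\int_0^t(e^{\mu H}-1-\mu H)\bar Z\haz\,ds\Big\} \]
is a non-negative local martingale, hence a supermartingale. For $|\mu|\le c$, the second integrand is at most $\mu^2H^2\bar Z\haz\le\mu^2n\|\haz\|_\infty/c$. So $x$ is regular. On the event $\inf\bar Z\ge cn$, we have $Y_j^\circ=n\int\haz\,dt+x_j$. The first term equals $\haz_j$ unless $j\in\{n_1,\dots,n_K\}$. This proves (a). It also gives $\|Y^\circ\|_2=O_p(\sqrt n)$, whence $\|Y-Y^\circ\|_2\le\varrho\|1+Y^\circ\|_2=O_p(\sqrt n\rho_n)$.

(b) Choose $\varepsilon'_n\to0$ with $\pr(\sup|\bar Z/n-z|>\varepsilon'_n)\to0$. Put $G=\ind(|\bar Z/n-z|\le\varepsilon'_n)$, except that $G=0$ on the cells with indices $n_1,\dots,n_K$. Adjoin an independent Brownian motion $\BM$ to the filtration, and define
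\[ x_j=\int\frac{nG}{\bar Z}\,d\bar M+\sqrt n\,\sigma(t_j)\int(1-G)\,d\BM. \]
Both summands are regular, and so is their sum by the Cauchy--Schwarz inequality. The predictable variation over the cell is
\[ n\int\Big\{G\,\frac{n\haz_j}{\bar Z}+(1-G)\sigma^2(t_j)\Big\}\,dt, \]
which differs from $\sigma^2(t_j)$ by at most a deterministic $o(1)$. If $\haz_j=0$, it vanishes, and so does $x_j$. With probability tending to one, $Y_j^\circ=\haz_j+x_j$ outside the $K$ exceptional cells. By (a) and Markov's inequality, these cells contribute $O_p(K)$ to the squared norm.\qed

\subsection*{Proof of Proposition \ref{prop:apriori}}

For $x\in\R^r$ and each level $i$, define
\[ m_{ij}=2^{-i/2}\max_{J\ni j,\,|J|\le2^i}|x(J)|,\qquad a_i=\Big(\frac1r\sum_jm_{ij}^{12}\Big)^{1/12}. \]
Group the intervals according to $2^{i-1}<|J|\le2^i$, and use $(t-\gamma)_+\le\min\{t,t^3/\gamma^2\}$ for $t\ge0$. With Minkowski's inequality, this gives
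\begin{equation}\label{eq:PQ}
P_j\le2\sum_{i:\,2^i\ge\delta_j}\frac{m_{ij}}{2^{i/2}},\qquad
\frac{\|Q(\gamma)\|_2}{r^{1/2}}\le\frac{\|Q(\gamma)\|_4}{r^{1/4}}\le2\sum_i\min\Big\{\frac{a_i}{2^{i/2}},\frac{2^{i/2}a_i^3}{\gamma^2}\Big\}.
\end{equation}
The next lemma controls all levels at once. It is a martingale analogue of the Besov regularity of Brownian paths; see \cite{Roy}.

\begin{lemma}\label{lem:besov}
Let $\mathcal I$ be a set of levels. Suppose that every dyadic block $B$ of a level $i\in\mathcal I$ satisfies
\begin{equation}\label{eq:block}
\ex[M_x(B)^{24}\mid x_j,\ j<\min B]\le(\kappa2^{i/2})^{24}.
\end{equation}
Then each $m_{ij}$ with $i\in\mathcal I$, and also $\max_{i\in\mathcal I}a_i$, has $L^{24}$-norm at most $C\kappa$.
\end{lemma}

\begin{proof}
The variable $2^{i/2}m_{ij}$ is at most the sum of $M_x(B)$ over the block containing $j$ and its two neighbours. This gives the first claim. It also gives $a_i^{12}\le C\kappa^{12}(2^i/r)\sum_B\xi_B$, where $\xi_B=(M_x(B)/(\kappa2^{i/2}))^{12}$. The first two conditional moments of $\xi_B$ are at most one. Subtracting the conditional means, we get $a_i^{12}\le C\kappa^{12}(1+|\zeta_i|)$, where $\zeta_i$ is a sum of martingale differences with $\ex\zeta_i^2\le3\cdot2^i/r$. Hence $\ex\max_i\zeta_i^2\le\sum_i3\cdot2^i/r\le12$.
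\end{proof}

By the conditional Burkholder inequality, a regular $x$ satisfies \eqref{eq:block} at all levels with $\kappa=C$. Put $\bar a=\max_ia_i$. Splitting the last sum in \eqref{eq:PQ} at $2^i=\gamma^2$ gives
\[ \|P_j\|_{L^4}\le C\delta_j^{-1/2},\qquad r^{-1/4}\|Q(\gamma)\|_4\le C(\bar a+\bar a^3)/\gamma\quad\text{for all }\gamma>0. \]
Let $\ell=1+(|p|+|q|)\log r$. Then $\sum_j\delta_j^{-1}\le C\ell$ and $\sum_j\delta_j^{-2}\le C$. By Lemma \ref{lem:det}(b), the proposition holds with $\Xi=C\{\|P\|_2^2/\ell+\|P\|_4^2+(\bar a+\bar a^3)^2\}$.\qed

\subsection*{Proof of Proposition \ref{prop:seg}}

We first treat a vector $g$ with independent entries $g_j\sim N(0,\sigma_j^2)$, and then transfer the result to $x$ by a coupling. Two known results supply the constants.

For $\psi\in C[0,T]$, let $F_T(\psi)$ be the infimum of $\|f'\|_{L^2[0,T]}$ over absolutely continuous $f$ with $\|f-\psi\|_\infty\le1$. Define $F_T^1$ by also requiring $f(0)=\psi(0)$, and $F_T^0$ by requiring $f=\psi$ at both ends.
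\begin{enumerate}[label=(F\arabic*),leftmargin=1.1cm]
\item\label{F1} For standard Brownian motion, $T^{-1/2}F_T^1(\BM)$ and $T^{-1/2}F_T^0(\BM)$ converge in $L^2$ to the same constant as $T\to\infty$ \cite{LS}. This constant is $\pi/\sqrt{24}$ \cite{LP}.
\end{enumerate}
Let $\Pi$ be the projection onto the cone $\mathcal K=\{\phi\in\R^m:\phi_1\ge\dots\ge\phi_m\ge0\}$. Put $\Psi(x)=\|\Pi x\|_2=\sup\{\langle\phi,x\rangle:\phi\in\mathcal K,\ \|\phi\|_2\le1\}$.
\begin{enumerate}[label=(F\arabic*),leftmargin=1.1cm,start=2]
\item\label{F2} A standard normal vector $G\in\R^m$ satisfies $\ex\Psi(G)^2=\frac12\sum_{j=1}^m1/j$. This is the statistical dimension of the chamber of type $BC$ in \cite{ALMT}.
\end{enumerate}

\begin{lemma}[Interior of a segment]\label{lem:bulk}
Let $\gamma\to\infty$ and $r/\gamma^2\to\infty$, and let $I\subseteq[1,r]$ be an interval with $|I|/r\to1$. Let $\mathcal E(I)$ be the minimum of $\|v\|_2^2$ over the vectors admissible for the restriction of $g$ to $I$. Let $\mathcal E^0(I)$ be this minimum when both end offsets are zero. Then both minima equal $(1+o_p(1))\frac{\pi^2}{24\gamma^2}\sum_{j=1}^r\sigma_j^4$.
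\end{lemma}

\begin{proof}
Let $T\ge1$, and let $f$ and $f_1$ be feasible for $F_T$ and $F_1^1$, respectively. Replacing $f(t)$ by $tf(t)+(1-t)f_1(t)$ on $[0,1]$ shows that $F_T\le F_T^1\le F_T+F_1^1+2$. So \ref{F1} also holds for $F_T$. By Brownian scaling, $F_T(\sigma\BM)$ has the law of $\sigma F_{\sigma^2T}(\BM)$, and likewise for $F^0_T$. Hence, uniformly in $\sigma\in[c,C]$,
\begin{equation}\label{eq:brown}
\frac{\ex F_T(\sigma\BM)^2}{\sigma^4T}\to\frac{\pi^2}{24},\qquad\frac{\ex F_T^0(\sigma\BM)^2}{\sigma^4T}\to\frac{\pi^2}{24}\qquad(T\to\infty).
\end{equation}

The functionals $F_T\le F_T^0$ are convex on $C[0,T]$. They are also locally bounded. Indeed, take a smooth $f$ within $1/4$ of $\psi$. For any $\tilde\psi$ within $1/4$ of $\psi$, adding an affine function bounded by $1/2$ makes $f$ feasible for $F_T^0(\tilde\psi)$. Both functionals are therefore continuous.

Fix $T$, and partition $I$ into blocks $B$ whose lengths are uniformly $(1+o(1))T\gamma^2$. Restriction and concatenation give
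\[ \sum_B\mathcal E(B)\le\mathcal E(I)\le\mathcal E^0(I)\le\sum_B\mathcal E^0(B). \]
Let $\psi_B$ be the linear interpolation of the partial sums of $g/\gamma$ on $B$, placed at the times $jT/|B|$. Interpolating a feasible $f$ linearly at these times preserves feasibility and does not increase $\|f'\|_{L^2}$. Thus $\mathcal E(B)=(T\gamma^2/|B|)F_T(\psi_B)^2$, and likewise for $\mathcal E^0$ and $F_T^0$.

Let $\sigma_B$ be the first $\sigma_j$ in $B$. Since $|B|/r\to0$, Donsker's theorem shows that $\psi_B/\sigma_B$ converges in law to $\BM$ along every sequence of blocks. Proposition \ref{prop:apriori} with $p=q=0$ bounds the second moment of $\mathcal E^0(B)$ by a constant depending on $T$. By continuity and uniform integrability, $\ex\mathcal E(B)-\ex F_T(\sigma_B\BM)^2\to0$ uniformly in $B$, and likewise for $\mathcal E^0$.

The blocks are independent and their number diverges. By Chebyshev's inequality, each of the two sums is $1+o_p(1)$ times its mean. Since $T\sum_B\sigma_B^4\sim\gamma^{-2}\sum_j\sigma_j^4$, the claim follows from \eqref{eq:brown} on letting $T\to\infty$.
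\end{proof}

We will use the following bridge bound. If $J'$ is an initial part of $J$ and $t=|J'|/|J|$, then
\begin{equation}\label{eq:bridge}
|t\,x(J)-x(J')|=|t\,x(J\setminus J')-(1-t)x(J')|\le M_x(J).
\end{equation}

\begin{lemma}[End of a segment]\label{lem:end}
Let $x\in\R^m$ and $p\in\{-1,0,1\}$.

\textnormal{(a)} Every admissible $v$ with $w_0=p\gamma$ satisfies $\|v\|_2\ge\Psi(-px)$.

\textnormal{(b)} If $M_x([1,m])\le y\le\gamma$, there is an admissible $v$ with $w_0=p\gamma$, $w_m=p(\gamma-y)$ and $\|v\|_2\le\Psi(-px)+y/\sqrt m$.

\textnormal{(c)} If $m=o(r)$, then $\Psi(\pm(g_1,\dots,g_m))=(\sigma_1+o(1))\sqrt{\frac12\log m}+O_p(1)$.
\end{lemma}

\begin{proof}
For $p=0$, (a) is trivial, and (b) follows from \eqref{eq:bridge} with the constant vector $v_j=x([1,m])/m$. By symmetry it remains to consider $p=1$.

(a) The partial sums of $v-x$ are $w_j-\gamma\le0$. Summation by parts gives $\langle\phi,-x\rangle\le\langle\phi,-v\rangle$ for all $\phi\in\mathcal K$.

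(b) Put $\phi=\Pi(-x)$ and $\phi_{m+1}=0$. Let $c_j$ be the partial sums of $-x-\phi$, with $c_0=0$. The optimality conditions for the projection give $c_j\le0$ and $\sum_j(\phi_j-\phi_{j+1})c_j=0$. Hence $c_j=0$ whenever $\phi_j>\phi_{j+1}$. On a maximal interval where $\phi$ is a positive constant, $c_j$ is thus a bridge as in \eqref{eq:bridge}. On the interval where $\phi=0$, it is a partial sum of $-x$ over that interval. In both cases $-y\le c_j\le0$. Now put
\[ w_j=\gamma+c_j-\frac jm(y+c_m)\in[\gamma-2y,\gamma]\subseteq[-\gamma,\gamma]. \]
Then $w_m=\gamma-y$ and $v_j=-\phi_j-(y+c_m)/m$, which gives the claim.

(c) Let $\underline\sigma$ and $\overline\sigma$ be the smallest and largest of $\sigma_1,\dots,\sigma_m$. Both are $\sigma_1+o(1)$. As $\Psi$ is convex, adding an independent centred vector increases its mean. So the mean in question lies between $\underline\sigma\,\ex\Psi(G)$ and $\overline\sigma\,\ex\Psi(G)$. As $\Psi$ is $1$-Lipschitz, the Gaussian Poincar\'e inequality bounds the variances involved. Now apply \ref{F2}.
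\end{proof}

The lemma also applies at the right end of a segment, through the reflection $\tilde x_j=x_{r+1-j}$, $\tilde w_j=-w_{r-j}$.

\begin{lemma}[Gaussian noise]\label{lem:gauss}
$\sup_{\gamma_0/2\le\gamma\le2r}|D_\gamma(g)/\sqrt{R(\gamma)}-1|=o_p(1)$.
\end{lemma}

\begin{proof}
First let $\gamma\to\infty$ be a deterministic sequence. Write $R=R_1+R_2+R_3$ for the three terms of $R(\gamma)$, so that $R_1\asymp r/\gamma^2$, $R_2\asymp\log r$ and $R_3\le4\gamma^2/r$. Passing to subsequences, we may assume that $r/\gamma^2$ either tends to infinity or is bounded. In the first case $R_3=o(R)$, and in the second $R_1=o(R)$. For various $m=o(r)$, we split $[1,r]$ into two end pieces of length $m$ and a middle piece $I$.

\emph{Lower bound.} Take $m=\lceil r/\log r\rceil$, and let $v$ be the minimizer. By Lemma \ref{lem:end}(a) and (c), the end pieces contribute at least $(1-o_p(1))R_2$ to $\|v\|_2^2$. If $r/\gamma^2\to\infty$, the middle piece contributes at least $(1-o_p(1))R_1$ by Lemma \ref{lem:bulk}. Otherwise we use $v([1,r])=g([1,r])+(q-p)\gamma$ to obtain
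\[ \Big(\sum_{j\in I}v_j^2\Big)^{1/2}\ge\frac{|v(I)|}{\sqrt r}\ge\sqrt{R_3}-O_p(1)-\sqrt{2m/r}\,\|v\|_2=\sqrt{R_3}-o_p(\sqrt R). \]
Here $\|v\|_2=O_p(\sqrt R)$ by Proposition \ref{prop:apriori}. In both cases, $D_\gamma(g)^2\ge(1-o_p(1))R$.

\emph{Upper bound for $\gamma^2\le r\sqrt{\log r}$.} Take $m=\lceil\min\{\gamma^2,r\}/(\log r)^{1/4}\rceil$. On the end pieces, $M_g=O_p(\sqrt m)=o_p(\gamma)$. With probability tending to one, Lemma \ref{lem:end}(b) therefore applies with $y=\gamma$ and brings the offsets to zero at both ends of $I$. Since $\gamma^2/m\le(\log r)^{3/4}$, the end pieces cost at most $(1+o_p(1))R_2$. The middle piece costs $\mathcal E^0(I)$. If $r/\gamma^2\to\infty$, this is $(1+o_p(1))R_1$ by Lemma \ref{lem:bulk}. Otherwise it is $O_p(1)$ by Proposition \ref{prop:apriori}.

\emph{Upper bound for $\gamma^2>r\sqrt{\log r}$.} Take $m=\lceil r/(\log r)^{1/4}\rceil$ and $y=M_g([1,r])$. Then $y=O_p(\sqrt r)=o_p(\gamma)$ and $y^2/m=o_p(\log r)$. By Lemma \ref{lem:end}(b) and (c), the end pieces again cost at most $(1+o_p(1))R_2$. They leave the offsets $p(\gamma-y)$ and $q(\gamma-y)$ at the ends of $I$. On $I$, use the constant value $v_j=\{g(I)+(q-p)(\gamma-y)\}/|I|$. Its offsets are a linear interpolation between these two values plus a bridge, so it is admissible by \eqref{eq:bridge}. Its norm is $(1+o(1))\sqrt{R_3}+O_p(1)$.

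\emph{Uniformity.} We have shown that $D_\gamma(g)/\sqrt{R(\gamma)}\to1$ in probability along every sequence $\gamma\to\infty$. The medians of this ratio hence tend to one uniformly in $\gamma\ge\gamma_0/2$. Fix $\theta\in(0,1)$, and cover $[\gamma_0/2,2r]$ by a geometric grid $(\gamma_l)$ of ratio $1+\theta$. It has $O(\log r)$ points. By Gaussian concentration for Lipschitz functions, the ratio at a grid point deviates from its median by more than $\theta$ with probability at most $2\exp(-c\theta^2\log r)$. A union bound controls the whole grid. For $\gamma_l\le\gamma\le\gamma_{l+1}$, \eqref{eq:sub} gives
\[ D_{\gamma_{l+1}}(g)-\theta\sqrt{R(\gamma)}\le D_\gamma(g)\le D_{\gamma_l}(g)+\theta\sqrt{R(\gamma)}. \]
On this interval, $R$ varies by a factor of at most $(1+\theta)^2$. As $\theta$ is arbitrary, the lemma follows.
\end{proof}

The last ingredient uses the conditional quantile transformation, a standard device in strong approximation; see for example \cite{MR}.

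\begin{lemma}[Coupling]\label{lem:couple}
For each $\theta\in(0,1)$ there is an $i_0$ with the following property. For large $n$, the vector $g$ can be coupled with $x$ so that $x-g$ satisfies \eqref{eq:block} at all levels $i\ge i_0$ with $\kappa=C\theta^2$. The constant $C$ does not depend on $\theta$.
\end{lemma}

\begin{proof}
We may work with the natural filtration of $x$. There are a power of two $\ell$ and an $\varepsilon>0$ such that the following holds. Suppose that a sequence of length $\ell$ is regular with constants $c_0,C_0$, and that its conditional variances are within $\varepsilon$ of $s^2$ for some $s\in[c,C]$. Then the law of its sum divided by $\sqrt\ell$ is within $\theta^2$ of $N(0,s^2)$ in the Wasserstein distance of order $24$. If this failed, we would obtain a triangular array of counterexamples with $\ell\to\infty$, $\varepsilon\to0$ and $s$ convergent. The martingale central limit theorem and the bounded higher moments of the normalized sums would then give convergence in that distance, a contradiction.

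Divide $[1,r]$ into consecutive blocks $B$ of length $\ell$, and put $s_B^2=\ell^{-1}\sum_{j\in B}\sigma_j^2$. For large $n$, the preceding statement applies almost surely to the conditional law of $(x_j)_{j\in B}$ given the earlier entries.

We now proceed block by block, using fresh auxiliary variables independent of $x$. The randomized conditional quantile transformation of $x(B)$ gives a variable $\Gamma_B$ whose law given the past is $N(0,\ell s_B^2)$. The conditional $L^{24}$-norm of $x(B)-\Gamma_B$ is at most $\theta^2\sqrt\ell$. Draw $(g_j)_{j\in B}$ from its prescribed Gaussian law, conditioned on $g(B)=\Gamma_B$. On a final incomplete block, draw $g$ independently. Each block of $g$ has the prescribed law given the past, so $g$ has the required distribution. Moreover, the sums $(x-g)(B)$ are martingale differences.

Consider a dyadic block of level $i$ with $2^i\ge\ell$. Each of its subintervals consists of complete $\ell$-blocks and at most two remainders. By Burkholder's inequality, the largest contribution of the complete blocks has conditional $L^{24}$-norm at most $C\theta^22^{i/2}$. Each remainder is bounded by $\max_BM_{x-g}(B)$, a maximum over at most $2^i/\ell$ blocks. Its conditional $L^{24}$-norm is at most $C\sqrt\ell\,(2^i/\ell)^{1/24}$. This is below $\theta^22^{i/2}$ for all sufficiently large $i$.
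\end{proof}

We can now finish the proof of Proposition \ref{prop:seg}. Fix $\theta\in(0,1/2)$, take the coupling of Lemma \ref{lem:couple}, and put $x'=x-g$. Let $m_{ij}$, $a_i$, $P$ and $Q$ refer to $x'$.

By Lemma \ref{lem:besov}, the variables $m_{ij}$ with $i\ge i_0$ and $a=\max_{i\ge i_0}a_i$ have $L^{24}$-norm at most $C\theta^2$. All $m_{ij}$ and $\bar a=\max_ia_i$ have $L^{24}$-norm at most $C$, by the triangle inequality and the regularity of $x$ and $g$. With constants $C_\theta$ depending on $\theta$, \eqref{eq:PQ} yields
\[ \ex\|P\|_2^2\le C\theta^4\log r+C_\theta,\qquad\|Q(\theta\gamma)\|_2\le\frac{\sqrt r}\gamma\Big\{\frac{C(a+a^3)}\theta+\frac{C_\theta\bar a^3}\gamma\Big\}. \]
By Lemma \ref{lem:det}(b), $D_{\theta\gamma}(\pm x')\le\|P\|_2+\|Q(\theta\gamma)\|_2+\theta\gamma|q-p|/\sqrt r$. Hence
\[ \limsup_n\ \ex\sup_{\gamma\ge\gamma_0}\frac{D_{\theta\gamma}(\pm x')}{\sqrt{R(\gamma)}}\le C\theta. \]
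On the other hand, \eqref{eq:sub} gives
\[ D_{(1+\theta)\gamma}(g)-D_{\theta\gamma}(-x')\le D_\gamma(x)\le D_{(1-\theta)\gamma}(g)+D_{\theta\gamma}(x'). \]
Apply Lemma \ref{lem:gauss}, use $|R((1\pm\theta)\gamma)/R(\gamma)-1|\le C\theta$, and let $\theta\downarrow0$. This shows that
\[ \sup_{\gamma_0\le\gamma\le r}\big|D_\gamma(x)^2/R(\gamma)-1\big|\to0\quad\text{in probability}. \]
By Proposition \ref{prop:apriori}, the supremum is at most $C(1+\Xi)$, which is bounded in $L^2$. The convergence therefore also holds in mean.\qed

\end{document}
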